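\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\TCP}{\mathrm{TCP}}

\title{\bf Global uniqueness and the number of solutions\\
in $Z$-tensor complementarity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The complementarity problems of a $Z$-tensor are all solvable exactly when
the tensor is a strong $M$-tensor. Gowda, Luo, Qi and Xiu asked when they are
all uniquely solvable, and gave a sufficient condition. We answer this
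question: global unique solvability holds if and only if the majorization
matrix is a nonsingular $M$-matrix and no mixed monomial contributes to a cycle
in the digraph of the tensor. This can be tested in polynomial time. It follows
from a counting theorem. If $\kappa$ strongly connected components, with $\nu$
vertices in all, contain such a cycle, then for a strong $M$-tensor of order
$m$ the largest number of solutions lies between $2^{\kappa+1}-1$ and
$m^{\nu}$. The lower bound is sharp for every $m\ge3$ and every $\kappa$. In
contrast, we show that it is coNP-hard to decide unique solvability for all
nonpositive data vectors.
\end{abstract}

\section{Introduction}
Let $\A=[a_{i_1i_2\cdots i_m}]$ be a real tensor of order $m\ge 2$ and
dimension $n$, and let $F(x)=\A x^{m-1}$ be the map with components
$$F_i(x)=\sum_{i_2,\ldots,i_m=1}^n a_{i\,i_2\cdots i_m}x_{i_2}\cdots x_{i_m}.$$
For $q\in\R^n$, the \emph{tensor complementarity problem} $\TCP(\A,q)$ asks for
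a vector $x$ with
$$x\ge0,\qquad F(x)+q\ge0,\qquad \langle x,F(x)+q\rangle=0 .$$
One calls $\A$ a \emph{$Q$-tensor} if there is a solution for every $q$. If
there is exactly one for every $q$, then $\A$ has the \emph{globally uniquely
solvable} (GUS) property. Our subject is the class of \emph{$Z$-tensors}, those
of the form $r\I-\B$, where $\I$ is the identity tensor and $\B$ has
nonnegative entries. Such a tensor is a \emph{strong $M$-tensor} when $r$
exceeds the spectral radius of $\B$.

Gowda, Luo, Qi and Xiu \cite[Theorem 4.3]{GLQX} showed that a $Z$-tensor is a
$Q$-tensor if and only if it is a strong $M$-tensor. For matrices this is also
equivalent to the GUS-property. They found that the latter equivalence fails in
higher order, and asked which strong $M$-tensors have the GUS-property. Their
partial answer \cite[Theorem 5.4]{GLQX} is that it suffices for all
\emph{mixed} entries to vanish. Here we call $a_{i\,i_2\cdots i_m}$ mixed if
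$i_2,\ldots,i_m$ are not all equal.

Several other works bear on this question. Bai, Huang and Wang \cite{BHW}
proved the GUS-property for strong $P$-tensors, and Liu, Li and Vong \cite{LLV}
studied it for further structured tensors. Gowda \cite[Section 6]{Gowda} showed
that it holds when $F$ is a $P$-function on $\R^n_+$, and that for tensors
uniqueness for all $q$ implies existence for all $q$. The conditions in
\cite{BHW,Gowda} quantify over all pairs of vectors or over all $q$, and do not
identify the tensors that satisfy them. Tensors without mixed entries were
treated through the \emph{majorization matrix} $M=[a_{ij\cdots j}]$ in
\cite{LGW,DDD}. For a general strong $M$-tensor, uniqueness is known when
$q\ge0$ \cite{GLQX} and when $q<0$ (see \cite{DW} and
\cite[Corollary 3]{Guo}). Examples with several solutions appear in
\cite{GLQX,LGW}, and Guo \cite[Example 1]{Guo} gives a direct sum of dimension
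$2k$ with $2^k$ solutions.

In this paper we answer the question completely, and in a quantitative form.
From the zero pattern of $\A$ we read off two integers. The first, $\kappa$,
counts the strongly connected components of the digraph of $\A$ that contain an
arc produced by a mixed entry. The second, $\nu$, is the total size of these
components. We prove (Theorem \ref{count}) that every strong $M$-tensor
satisfies
\begin{equation}\label{bounds}
2^{\kappa+1}-1\ \le\ \max_{q\in\R^n}\#\{\mbox{solutions of }\TCP(\A,q)\}\ \le\ m^{\nu},
\end{equation}
and that the lower estimate holds on a nonempty open set of vectors $q$. We
deduce (Theorem \ref{gus}) that \emph{a $Z$-tensor has the GUS-property if and
only if $\kappa=0$ and $M$ is a nonsingular $M$-matrix.} Thus, among strong
$M$-tensors, global uniqueness depends only on the positions of the nonzero
entries. The theorem also identifies all $Z$-tensors that satisfy the
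sufficient conditions of \cite{BHW,Gowda}.

Section 2 fixes notation and splits the problem into blocks. Section 3 shows
that a mixed entry on a cycle always produces a fold in the corresponding
block. The two main theorems are proved in Section 4. Section 5 treats the
sharpness of (\ref{bounds}) and the complexity of uniqueness for $q\le0$.

\section{Preliminaries}
We put $d=m-1$. Inequalities between vectors, including strict ones, are
componentwise, as are the positive part $x^+$ and the power $x^{[t]}$.
Subvectors and principal submatrices are written $x_K$ and $M_{KK}$, and
$\rho(J)$ is the spectral radius of a matrix $J$. For $\alpha\ge0$ we write
$z^\alpha=\prod_jz_j^{\alpha_j}$ and $|\alpha|=\sum_j\alpha_j$. For a
$Z$-tensor we have
$$F_i(x)=a_ix_i^d-B_i(x),$$
where $a_i=a_{i\cdots i}$ and the polynomial $B_i$, which collects the
off-diagonal entries, has nonnegative coefficients.

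We need the following part of the characterization in \cite{GLQX}; see also
\cite{DQW}.

\begin{proposition}[{\cite[Theorem 4.3]{GLQX}}]\label{known}
For a $Z$-tensor $\A$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\A$ is a strong $M$-tensor.
\item[(ii)] $F(p)>0$ for some $p>0$.
\item[(iii)] $\max_i x_iF_i(x)>0$ whenever $0\ne x\ge0$.
\end{enumerate}
\end{proposition}

We also use some standard matrix facts \cite{BP,CPS}. A $Z$-matrix $M$ is a
nonsingular $M$-matrix if and only if $Mu>0$ for some $u>0$, and if and only if
its leading principal minors are positive. Each principal submatrix $N$ is then
a $P$-matrix. This means that $\max_i\xi_i(N\xi)_i>0$ for all $\xi\neq0$, or
equivalently that every linear complementarity problem with matrix $N$ has
exactly one solution. If $p$ is as in (ii), the majorization matrix satisfies
$Mp^{[d]}\ge F(p)>0$. Hence the majorization matrix of a strong $M$-tensor is a
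nonsingular $M$-matrix, and in particular every $a_i$ is positive.

\medskip
\noindent{\bf The digraph.}
The digraph of $\A$ (compare \cite{FGH}) has vertices $1,\ldots,n$. Each
nonzero \emph{off-diagonal} entry $a_{i\,i_2\cdots i_m}$ produces the arcs
$i\to i_2,\ldots,i\to i_m$. Loops are allowed and count as cycles. An arc is
\emph{mixed} if at least one mixed entry produces it. The strongly connected
components are called \emph{classes}, and a class is \emph{mixed} if it
contains both ends of a mixed arc. We set
$$\kappa=\mbox{the number of mixed classes},\qquad
\nu=\sum_{K\ \mathrm{mixed}}|K|.$$
Thus $\kappa=0$ says that no mixed arc lies on a directed cycle.

Number the classes $K_1,\ldots,K_s$ so that every arc starting in $K_r$ ends in
$L_r:=K_1\cup\cdots\cup K_r$, and put $L_0=\emptyset$. When a class $K=K_r$ is
under discussion, $L$ stands for $L_{r-1}$. The map $F_K$ depends only on $x_L$
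and $x_K$. If $K$ is not mixed, a monomial of $F_K$ that involves some $x_j$
with $j\in K$ must be a multiple of $x_j^d$. Therefore
\begin{equation}\label{linear}
F_K(x)=M_{KK}\,x_K^{[d]}-N_K(x_L)\qquad(K\mbox{ not mixed},\ x\in\R^n)
\end{equation}
for a polynomial map $N_K$.

\medskip
\noindent{\bf Block problems.}
Let $\A$ be a strong $M$-tensor, fix $p>0$ with $F(p)>0$, and put
$$y=x^{[d]},\qquad u=p^{[d]},\qquad b_i=-q_i/a_i,\qquad
g_i(y)=B_i(y^{[1/d]})/a_i .$$
Then $\TCP(\A,q)$ becomes $\min\{y,\,y-g(y)-b\}=0$, that is,
\begin{equation}\label{fixed}
y=(g(y)+b)^+ .
\end{equation}
The map $g:\R^n_+\to\R^n_+$ is continuous, order preserving and homogeneous of
degree one, and $g(u)<u$.

We can solve (\ref{fixed}) one class at a time. Given a class $K$ and
$w\in\R^L_+$, put $h(z)=g_K(w,z)$ for $z\in\R^K_+$. The \emph{block problem} is
\begin{equation}\label{block}
z=T(z),\qquad T(z):=(h(z)+b_K)^+ .
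\end{equation}
A vector with an empty index set is regarded as positive.

\begin{lemma}\label{basic}
Let $\A$ be a strong $M$-tensor. For any class $K$, any $w\ge0$ and any $b_K$:
\begin{enumerate}
\item[(i)] $h(tu_K)+b_K<tu_K$ for all large $t$.
\item[(ii)] The set $\{z\ge0:\ z-h(z)=b_K\}$ is bounded.
\item[(iii)] If $0\le z'\le z''$, $T(z')\ge z'$ and $T(z'')\le z''$, then
(\ref{block}) has a solution between $z'$ and $z''$. In particular,
(\ref{block}) always has a solution.
\end{enumerate}
\end{lemma}

\begin{proof}
For large $t$ we have $w\le tu_L$, so $h(tu_K)\le t\,g_K(u)$. Since
$g_K(u)<u_K$, this gives (i).

For $z$ as in (ii), let $t=\max_i z_i/u_i$. At a maximizing index,
$tu_i=h_i(z)+b_i\le h_i(tu_K)+b_i$. By (i), $t$ is bounded.

In (iii), the iterates $T^k(z')$ increase and stay below $z''$, so they
converge to a fixed point. By (i) we may always take $z'=0$ and $z''=tu_K$ with
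$t$ large.
\end{proof}

\section{Mixed classes}
In this section $\A$ is a strong $M$-tensor, $K$ is a mixed class, and $w>0$.
For $z>0$ we put
$$f(z)=z-h(z),\qquad J(z)=Dh(z).$$
For $i\in K$, each nonzero off-diagonal entry $a_{i\,i_2\cdots i_m}$
contributes to $h_i$ a \emph{term} $\gamma z^\alpha$. Here $\gamma>0$ because
$w>0$, and $d\alpha_j$ is the number of occurrences of $j\in K$ among
$i_2,\ldots,i_m$. Thus $|\alpha|\le1$, and if the entry is mixed then
$\alpha_j<1$ for every $j$. The matrix $J(z)$ is nonnegative, and $J_{ij}(z)>0$
exactly when $i\to j$ is an arc. So $J(z)$ is irreducible; if $|K|=1$, it is a
positive number.

The first lemma is where the cycle is used. It applies however small the mixed
entries are.

\begin{lemma}\label{cycle}
The function $\rho(J(z))$ is unbounded on $\{z>0\}$, and there is $z^*>0$ with
$\rho(J(z^*))=1$.
\end{lemma}

\begin{proof}
Since $K$ is mixed, for some $j_0\in K$ the function $h_{j_0}$ has a term whose
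exponent $\alpha$ is nonzero and has all components less than one. Among the
indices in the support of $\alpha$, let $j_1$ be one from which the directed
distance to $j_0$ is least. A shortest path from $j_1$ to $j_0$ completes a
cycle
$$j_0\to j_1\to\cdots\to j_l=j_0$$
in $K$; it is a loop if $j_1=j_0$. Let $C$ be its vertex set. Every vertex of
$C$ other than $j_1$ is closer to $j_0$ than $j_1$ is. Hence $j_1$ is the only
vertex of $C$ in the support of $\alpha$.

For $0\le k<l$ choose a term of $h_{j_k}$ whose exponent $\alpha^{(k)}$ has a
positive component at $j_{k+1}$, taking $\alpha^{(0)}=\alpha$. Put
$\sigma_k=\sum_{j\in C}\alpha^{(k)}_j$. Then $\sigma_k\le1$ for all $k$, and
$\sigma_0=\alpha_{j_1}<1$. Let $z_j=\varepsilon\in(0,1)$ for $j\in C$, and
$z_j=1$ otherwise. Differentiating the chosen terms gives
$J_{j_kj_{k+1}}(z)\ge c_k\varepsilon^{\sigma_k-1}$, with $c_k>0$ independent of
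$\varepsilon$. Consequently
$$\rho(J(z))^l\ \ge\ \big(J(z)^l\big)_{j_0j_0}\ \ge\
\prod_{k=0}^{l-1}J_{j_kj_{k+1}}(z)\ \ge\
c_0\cdots c_{l-1}\,\varepsilon^{\sigma_0-1},$$
which tends to infinity as $\varepsilon\to0$.

On the other hand, $|\alpha|\le1$ for every term, so $J(z)z\le h(z)$ for all
$z>0$. For $z=tu_K$ with $t$ large, Lemma \ref{basic}(i) with $b_K=0$ gives
$J(z)z<z$, and hence $\rho(J(z))<1$. By continuity, the value $1$ is taken
somewhere on the connected set $\{z>0\}$.
\end{proof}

A singular Jacobian does not by itself rule out injectivity. We show next that
the singularity at $z^*$ is always a fold. The local parametrization below is
the usual one at a turning point \cite{AP,CR}; what has to be checked is that
the second derivative cannot vanish.

\begin{lemma}\label{fold}
Let $z^*>0$ and $\rho(J(z^*))=1$. Every neighborhood of $z^*$ contains positive
vectors $z'$ and $z''$ with
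$$f(z')=f(z''),\qquad \det Df(z')<0<\det Df(z'').$$
\end{lemma}

\begin{proof}
By the Perron--Frobenius theorem, the right and left kernels of
$Df(z^*)=I-J(z^*)$ are spanned by positive vectors $v$ and $\ell$. We normalize
them by $\ell^\top v=1$. We claim that
\begin{equation}\label{second}
\delta:=\ell^\top D^2f(z^*)[v,v]>0 .
\end{equation}
Put $\theta_j=v_j/z^*_j>0$. For a term $\mu(z)=\gamma z^\alpha$ we have
$\mu(z^*+tv)=\mu(z^*)\prod_j(1+t\theta_j)^{\alpha_j}$, and so
$$D^2\mu(z^*)[v,v]=\mu(z^*)\Big[\Big(\sum_j\alpha_j\theta_j\Big)^2
-\sum_j\alpha_j\theta_j^2\Big].$$
This is nonpositive, since
$(\sum_j\alpha_j\theta_j)^2\le|\alpha|\sum_j\alpha_j\theta_j^2$ and
$|\alpha|\le1$. It vanishes only if $\alpha=0$, or if $|\alpha|=1$ and $\theta$
is constant on the support of $\alpha$. In both cases $\mu(z^*+tv)$ is an
affine function of $t\ge0$. As $\ell>0$, it follows that $\delta\ge0$, and that
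$\delta=0$ forces every term of every $h_i$ to be affine along this ray. We
would then have
$$f(z^*+tv)=f(z^*)+t\,Df(z^*)v=f(z^*)\qquad(t\ge0),$$
contrary to Lemma \ref{basic}(ii). This proves (\ref{second}).

Now consider the system
$$f(z)-\tau v=f(z^*),\qquad \ell^\top(z-z^*)=t$$
in the unknowns $(z,\tau)$, with parameter $t$. Its Jacobian is
$$E(z)=\begin{pmatrix}Df(z)&-v\\ \ell^\top&0\end{pmatrix}.$$
The matrix $E(z^*)$ is nonsingular. Indeed, let $Df(z^*)\xi=\eta v$ and
$\ell^\top\xi=0$. Multiplying the first equation by $\ell^\top$ gives $\eta=0$,
so $\xi$ is a multiple of $v$, and then $\xi=0$. The implicit function theorem
therefore gives a smooth solution $(z(t),\tau(t))$ for small $|t|$, with
$z(0)=z^*$ and $\tau(0)=0$. Its derivative satisfies
$$E(z(t))\begin{pmatrix}\dot z(t)\\ \dot\tau(t)\end{pmatrix}
=\begin{pmatrix}0\\1\end{pmatrix}.$$
Hence $\dot z(0)=v$ and $\dot\tau(0)=0$, and by Cramer's rule
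\begin{equation}\label{cramer}
\dot\tau(t)=\det Df(z(t))/\det E(z(t)).
\end{equation}
Differentiating the first equation twice and multiplying by $\ell^\top$ gives
$\ddot\tau(0)=\delta>0$. So there are $t_1<0<t_2$, as close to zero as we wish,
with $\tau(t_1)=\tau(t_2)$ and $\dot\tau(t_1)<0<\dot\tau(t_2)$. The map $f$
takes the same value at $z(t_1)$ and $z(t_2)$. By (\ref{cramer}), its Jacobian
determinants at these points have opposite signs.
\end{proof}

A third solution comes from the method of sub- and supersolutions \cite{Amann}.

\begin{lemma}\label{three}
If $z>0$, $f(z)=b_K$ and $\det Df(z)<0$, then (\ref{block}) has at least three
solutions.
\end{lemma}

\begin{proof}
The vector $z$ is one solution. Since $\det(I-J(z))<0$, the matrix $J(z)$ has a
real eigenvalue greater than one. Its Perron vector $v>0$ therefore satisfies
$J(z)v>v$. For small $\varepsilon>0$ we get $z-\varepsilon v>0$ and
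$$h(z-\varepsilon v)+b_K<z-\varepsilon v,\qquad
h(z+\varepsilon v)+b_K>z+\varepsilon v .$$
Lemma \ref{basic} gives a solution between $0$ and $z-\varepsilon v$, and
another between $z+\varepsilon v$ and $tu_K$ for large $t$.
\end{proof}

\section{$Z$-tensors; Counting and uniqueness}
We now put the blocks together. For $q\in\R^n$, let $\nu(q)\le\nu$ be the total
size of those mixed classes that contain an index $i$ with $q_i\ge0$.

\begin{theorem}\label{count}
Let $\A$ be a strong $M$-tensor of order $m$.
\begin{enumerate}
\item[(a)] For every $q$, $\TCP(\A,q)$ has at least one and at most
$m^{\nu(q)}\le m^\nu$ solutions.
\item[(b)] For every $q$ in some nonempty open subset of $\R^n$, $\TCP(\A,q)$
has at least $2^{\kappa+1}-1$ solutions, of which at least $2^\kappa$ are
positive.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Existence follows by applying Lemma \ref{basic}(iii) to $K_1,\ldots,K_s$ in
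turn. For the upper bound, fix a class $K$ and any $x_L\ge0$. We bound the
number of choices for $x_K$ in three cases; the product of these bounds over
all classes is $m^{\nu(q)}$.

If $K$ is not mixed, then by (\ref{linear}) the vector $x_K^{[d]}$ solves a
linear complementarity problem with the $P$-matrix $M_{KK}$. So there is one
choice.

If $q_K<0$, then $b_K>0$, and every solution of (\ref{block}) satisfies
$z=h(z)+b_K>0$. For $t\ge1$ we have $h(tz)\le g_K(tw,tz)=t\,h(z)$. If $z,z'$
are solutions and $t=\max_iz_i/z_i'>1$, then
$z=h(z)+b_K\le t\,h(z')+b_K<tz'$, contrary to the definition of $t$. Thus
$z\le z'$, and by symmetry $z=z'$. Again there is one choice.

In the remaining case we use the standard count by supports and B\'ezout's
theorem. If $x_K$ has support $S\ne\emptyset$, then $x_S$ solves the equations
$F_i(x)+q_i=0$, $i\in S$, with $x_L$ fixed and $x_{K\setminus S}=0$. These have
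degree $d$ in $x_S$. Their leading forms are the $F_i(\xi)$, $i\in S$, with
$\xi$ supported in $S$. Suppose that these forms vanish at a complex $\xi\ne0$.
Let $t=\max_{j}|\xi_j|/p_j>0$ be attained at $i\in S$. Then
$$t^da_ip_i^d=a_i|\xi_i|^d=|B_i(\xi)|\le t^dB_i(p),$$
which contradicts $F_i(p)>0$. So the homogenized system has no zero at
infinity. A projective variety of positive dimension meets every hyperplane, so
the system has finitely many complex solutions, and by B\'ezout's theorem it
has at most $d^{|S|}$. Counting also $x_K=0$, there are at most
$\sum_{S\subseteq K}d^{|S|}=m^{|K|}$ choices.

\smallskip
(b) Let $U_r$ be the complement of $L_r$, and let $\kappa_r$ be the number of
mixed classes in $U_r$. We prove the following statement for
$r=s,s-1,\ldots,0$. The case $r=0$ is (b).

\begin{quote}
$(*)_r$\ For each positive $w\in\R^{L_r}$ there are a neighborhood $W$ of $w$
in the positive orthant and a nonempty open set $V\subseteq\R^{U_r}$ with this
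property. Whenever $y_{L_r}\in W$ and $b_{U_r}\in V$, the equations of
(\ref{fixed}) indexed by $U_r$ have at least $2^{\kappa_r+1}-1$ solutions
$y_{U_r}$, of which at least $2^{\kappa_r}$ are positive.
\end{quote}

For $r=s$ the empty vector is the one required solution. Assume $(*)_r$ with
$r\ge1$. Let $K=K_r$ and $L=L_{r-1}$, and let $w\in\R^L$ be positive. If $K$ is
mixed, take $z^*$ from Lemma \ref{cycle} for this $w$. Otherwise take any
$z^*>0$. Apply $(*)_r$ at $(w,z^*)$. This gives an open set
$V_0\subseteq\R^{U_r}$ and a neighborhood, which we shrink to an open product
$W_0\times Z$.

Suppose that $K$ is mixed. Take $z',z''\in Z$ from Lemma \ref{fold}, and let
$b^*=f(z')=f(z'')$. Apply the implicit function theorem at $z'$ and at $z''$ to
the equation
\begin{equation}\label{param}
z-g_K(y_L,z)=b_K .
\end{equation}
We obtain open neighborhoods $W\subseteq W_0$ of $w$ and $V_1$ of $b^*$ such
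that, for $y_L\in W$ and $b_K\in V_1$, equation (\ref{param}) has two solutions
in $Z$ whose Jacobian determinants have opposite signs. Both are positive and
solve the block problem. By Lemma \ref{three}, applied with $y_L$ in place of
$w$, the block problem has at least one more solution.

Now let $b_{U_r}\in V_0$. By $(*)_r$, each of the two solutions in $Z$ has at
least $2^{\kappa_r+1}-1$ extensions to $U_r$, of which at least $2^{\kappa_r}$
are positive. The third has at least one extension, by Lemma \ref{basic}(iii).
In all we have at least
$$2\,(2^{\kappa_r+1}-1)+1=2^{\kappa_{r-1}+1}-1$$
solutions, of which at least $2^{\kappa_{r-1}}$ are positive. So $(*)_{r-1}$
holds with $V=V_1\times V_0$.

Suppose that $K$ is not mixed. By (\ref{linear}), the Jacobian of (\ref{param})
in $z$ is the nonsingular matrix $\mathrm{diag}(a_i)_{i\in K}^{-1}M_{KK}$. So
(\ref{param}) has a solution in $Z$ for all $(y_L,b_K)$ near
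$(w,\,z^*-g_K(w,z^*))$. Since $\kappa_{r-1}=\kappa_r$, its extensions give
$(*)_{r-1}$.
\end{proof}

The next theorem answers the question of \cite{GLQX}. Recall that $F$ is a
\emph{$P$-function} on a set $X$ if
$\max_i\,(x_i-x_i')(F_i(x)-F_i(x'))>0$ for all distinct $x,x'\in X$.

\begin{theorem}\label{gus}
Let $\A$ be a $Z$-tensor with majorization matrix $M$. The following are
equivalent:
\begin{enumerate}
\item[(a)] $\A$ has the GUS-property.
\item[(b)] $\TCP(\A,q)$ has exactly one solution for all $q$ in a dense subset
of $\R^n$.
\item[(c)] $M$ is a nonsingular $M$-matrix, and no mixed arc lies on a directed
cycle.
\item[(d)] $F$ is a $P$-function on $\R^n_+$.
\item[(e)] If $x,x'\ge0$ and $F(x)\le F(x')$, then $x\le x'$.
\item[(f)] $\A$ is a strong $M$-tensor, and $F$ is injective on $\{x>0\}$.
\end{enumerate}
For even $m$, two more conditions can be added to the list:
\begin{enumerate}
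\item[(g)] $\A$ is a strong $P$-tensor, that is, $F$ is a $P$-function on
$\R^n$.
\item[(h)] $\A$ is a strong $M$-tensor, and $F$ is a homeomorphism of $\R^n$
onto itself.
\end{enumerate}
\end{theorem}

\begin{proof}
$(a)\Rightarrow(b)$: This is immediate.

$(b)\Rightarrow(c)$: The dense set contains some $q<0$. The corresponding
solution $x\ge0$ has $F(x)>0$, so $F(p)>0$ for a nearby $p>0$. Hence $\A$ is a
strong $M$-tensor, and $M$ is a nonsingular $M$-matrix. The dense set also
meets the open set of Theorem \ref{count}(b), so $\kappa=0$.

$(c)\Rightarrow(d)$: Let $x,x'\ge0$ be distinct, and let $K$ be the first class
on which they differ. By (\ref{linear}),
$$F_K(x)-F_K(x')=M_{KK}\,\xi,\qquad \xi=x_K^{[d]}-(x_K')^{[d]}\neq0 .$$
Since $M_{KK}$ is a $P$-matrix, $\xi_i\,(F_i(x)-F_i(x'))>0$ for some $i\in K$.
The numbers $\xi_i$ and $x_i-x_i'$ have the same sign.

$(d)\Rightarrow(e)$: Let $F(x)\le F(x')$, and let $\bar x$ be the componentwise
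maximum of $x$ and $x'$. If $\bar x\neq x'$, then (d) gives an index $i$ with
$\bar x_i>x_i'$ and $F_i(\bar x)>F_i(x')$. But then $\bar x_i=x_i$ and
$\bar x\ge x$, so $F_i(\bar x)\le F_i(x)\le F_i(x')$ by the $Z$-property. This
contradiction shows that $x\le x'$.

$(e)\Rightarrow(f)$: Injectivity is clear. Suppose that $x\ge0$ and
$x_iF_i(x)\le0$ for all $i$. The $Z$-property gives $F_i(x)\le0$ when $x_i=0$,
so $F(x)\le0=F(0)$. Hence $x=0$, and Proposition \ref{known} applies.

$(f)\Rightarrow(a)$: Every positive solution of $\TCP(\A,q)$ satisfies
$F(x)=-q$, so there is at most one. Theorem \ref{count}(b) gives $\kappa=0$.
Then $\nu=0$, and Theorem \ref{count}(a) gives the GUS-property.

Now let $m$ be even, so that $t\mapsto t^d$ is an increasing homeomorphism of
$\R$. Assume (c). The proof of $(c)\Rightarrow(d)$ then works on all of $\R^n$
and gives (g). Moreover, $\A$ is a strong $M$-tensor by (f). By (\ref{linear}),
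the equation $F(x)=c$ is equivalent to the recursion
$$x_K=\big(M_{KK}^{-1}(c_K+N_K(x_L))\big)^{[1/d]},\qquad K=K_1,\ldots,K_s .$$
This defines a continuous inverse of $F$, so (h) holds. Finally, (g) implies
(d), and (h) implies (f).
\end{proof}

\noindent{\bf Remarks.}
The links between uniqueness, the $P$-function property and inverse isotonicity
are classical for off-diagonally antitone maps; see Mor\'e and Rheinboldt
\cite{MR} and Tamir \cite{Tamir}. Our proof of $(d)\Rightarrow(e)$ is the usual
one from that theory. The implications $(g)\Rightarrow(a)$ and
$(d)\Rightarrow(a)$ are in \cite{BHW} and \cite{Gowda}. The new content is the
explicit criterion (c), the sufficiency of the weak conditions (b) and (f), and
the passage from the orthant to $\R^n$ in (g) and (h).

Testing (c) requires no tensor eigenvalue. One finds the classes, in time
linear in $n$ and the length of the list of nonzero entries, and checks the
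leading principal minors of $M$ with $O(n^3)$ arithmetic operations. When (c)
holds, (\ref{linear}) reduces each $\TCP(\A,q)$ to at most $n$ successive
linear complementarity problems with nonsingular $M$-matrices.

\begin{corollary}
Let $\A$ be a $Z$-tensor of order $m\ge3$.
\begin{enumerate}
\item[(i)] Suppose that the digraph of $\A$ is strongly connected, or that
$n=2$. Then $\A$ has the GUS-property if and only if it is a strong $M$-tensor
whose mixed entries all vanish.
\item[(ii)] Suppose that $\A$ is symmetric. Then $\A$ has the GUS-property if
and only if it is diagonal with positive diagonal entries.
\end{enumerate}
\end{corollary}

\begin{proof}
In both parts, sufficiency follows from Theorem \ref{gus}(c). In a strongly
connected digraph every arc lies on a cycle, and for $n=2$ every nonzero mixed
entry produces a mixed loop. This gives necessity in (i).

For (ii), suppose that some off-diagonal entry is nonzero. Permute its indices
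so that the last two differ. The resulting entry $a_{i\,i_2\cdots i_m}$ is
mixed, so $i\to i_m$ is a mixed arc. By symmetry $i_m\to i$ is also an arc, and
(c) fails. So a symmetric $Z$-tensor satisfying (c) is diagonal, and its
diagonal, being that of $M$, is positive.
\end{proof}

Thus the condition of \cite[Theorem 5.4]{GLQX} is necessary in the cases
covered by (i). In general it is not, and neither is it enough to exclude
loops.

\begin{example}
Let $m=n=3$. The map
$$F(x)=(2x_1^2-x_2^2,\ \ 2x_2^2-x_1^2,\ \ x_3^2-c\,x_1x_2)^\top$$
has the GUS-property for every $c>0$, since the mixed arcs $3\to1$ and $3\to2$
lie on no cycle. On the other hand, for $0<\varepsilon<1$ the map
$$F(x)=(x_1^2-\varepsilon x_2x_3,\ \ x_2^2-\varepsilon x_1^2,\ \ x_3^2)^\top$$
comes from a strong $M$-tensor without loops, in which the mixed arc $1\to2$
lies on a cycle. For $q=(0,0,-1)^\top$, both $(0,0,1)^\top$ and
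$(\varepsilon^{3/2},\varepsilon^2,1)^\top$ are solutions.
\end{example}

\section{Some further results for strong $M$-tensors}
In this section we specify a tensor by its map $F$, assigning the coefficient
of each monomial to one of the corresponding entries. We write $N(\A)$ for the
maximum in (\ref{bounds}).

\medskip
\noindent{\bf Sharpness of the bounds.}

\begin{theorem}\label{sharp}
Let $m\ge3$.
\begin{enumerate}
\item[(a)] For every $\kappa\ge0$, some strong $M$-tensor of order $m$ with
$\kappa$ mixed classes has $N(\A)=2^{\kappa+1}-1$.
\item[(b)] If $m=3$, then for every value of $\nu$ some strong $M$-tensor has
$N(\A)=3^\nu$.
\item[(c)] For every $\nu\ge2$, some strong $M$-tensor of order $m$ with a
single mixed class, of size $\nu$, has $N(\A)\ge m^{\nu-1}$ if $m$ is odd, and
$N(\A)\ge(m-1)^{\nu-1}$ if $m$ is even.
\end{enumerate}
\end{theorem}

\begin{proof}
In each construction the indices start at $0$, and $F_0(x)=x_0^d$.

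(a) Put $F_i(x)=x_i^d-x_ix_{i-1}^{d-1}$ for $1\le i\le\kappa$. Then
$F(1,2,\ldots,2^\kappa)>0$, and the mixed classes are
$\{1\},\ldots,\{\kappa\}$. Fix $q$. Let $n_i$ be the number of solutions
$(x_0,\ldots,x_i)$ of the complementarity conditions indexed by $0,\ldots,i$,
and let $n_i^+$ count those with $x_i>0$. We claim that $n_i^+\le2^i$ and
$n_i\le2^{i+1}-1$. This is clear for $i=0$.

Let $i\ge1$. If $q_i<0$, then $x_i=0$ is excluded, and $t^d-tx_{i-1}^{d-1}+q_i$
has exactly one positive root by Descartes' rule. So
$n_i^+=n_i=n_{i-1}\le2^i-1$. If $q_i\ge0$, then $x_i=0$ is always allowed. The
polynomial has at most two positive roots, and none if $x_{i-1}=0$. So
$n_i^+\le2n_{i-1}^+$ and $n_i=n_{i-1}+n_i^+$. The claim follows by induction,
and Theorem \ref{count}(b) gives $N(\A)=2^{\kappa+1}-1$.

(b) Put $F_i(x)=x_i^2-3x_ix_0$ for $1\le i\le\nu$. Then $F(1,4,\ldots,4)>0$,
and the mixed classes are $\{1\},\ldots,\{\nu\}$. For
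$q=(-1,2,\ldots,2)^\top$, every $x\in\{1\}\times\{0,1,2\}^\nu$ is a solution.
Theorem \ref{count}(a) gives $N(\A)=3^\nu$.

(c) Write $\varphi(t)=(t-1)\cdots(t-d)=t^d+\sum_{l=0}^{d-1}c_lt^l$, choose
$C>\max_l|c_l|$, and put
$$S(x)=x_\nu x_0^{d-1}+C\sum_{j=1}^{\nu-1}\sum_{l=1}^{d-1}x_j^lx_0^{d-l}.$$
Define
$$F_i(x)=x_i^d+\sum_{l=1}^{d-1}c_lx_i^lx_0^{d-l}-S(x)\quad(1\le i<\nu),\qquad
F_\nu(x)=\varepsilon x_\nu^d-S(x).$$
This is a $Z$-tensor whose only mixed class is $\{1,\ldots,\nu\}$. Every
off-diagonal monomial contains $x_0$. So for each $\varepsilon>0$ we have
$F(t,1,\ldots,1)>0$ for small $t>0$, and $\A$ is a strong $M$-tensor.

Take $\Lambda>C(\nu-1)\sum_{l=1}^{d-1}d^{\,l}$, and let $q_0=-1$,
$q_\nu=\Lambda$, and $q_i=\Lambda+c_0$ for $1\le i<\nu$. A vector with $x_0=1$
and $x_\nu>0$ is a solution exactly when
$$S(x)=\Lambda+\varepsilon x_\nu^d,\qquad
\min\{x_i,\ \varphi(x_i)-\varepsilon x_\nu^d\}=0\quad(1\le i<\nu).$$
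First let $\varepsilon=0$. Each $x_i$ with $1\le i<\nu$ may be chosen freely in
$\{1,\ldots,d\}$. If $m$ is odd, we may also choose $x_i=0$, because
$\varphi(0)=d!>0$. The first equation then determines $x_\nu>0$. At each of
these points exactly one argument of each minimum vanishes, so the system is
smooth nearby. After reordering, its Jacobian in $(x_1,\ldots,x_\nu)$ is
triangular, with diagonal entries $1$ or $\varphi'(x_i)\ne0$. By the implicit
function theorem, all these solutions persist for small $\varepsilon>0$.
\end{proof}

\noindent{\bf Nonpositive data vectors.}
Let $\A$ be a $Z$-tensor and $q\le0$. Since $x\ge0$ and $x_i=0$ imply
$F_i(x)\le0$, the solutions of $\TCP(\A,q)$ are the nonnegative solutions of
$F(x)=-q$; see \cite{LQX}. For a strong $M$-tensor such a solution always
exists, and one may hope for a test like Theorem \ref{gus}(c) for its
uniqueness. Unless $\mathrm{P}=\mathrm{NP}$, there is no efficient one.

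\begin{theorem}\label{hard}
It is coNP-hard to decide whether $\TCP(\A,q)$ has a unique solution for every
$q\le0$. This holds even for integer $Z$-tensors of order three with
$F(1,\ldots,1)>0$.
\end{theorem}

\begin{proof}
Take a 3-SAT formula with $N$ variables and clauses $C_1,\ldots,C_k$, where
$k\ge2$. We use one coordinate $x_\lambda$ for each of the $2N$ literals
$\lambda$, and one coordinate $x_j$ for each clause, with $j$ read modulo $k$.
With $a=N+4$, put
$$F_\lambda(x)=x_\lambda^2,\qquad
F_j(x)=ax_j^2-x_{j+1}\sum_{\lambda\in C_j}x_\lambda-\sum_vx_vx_{\neg v},$$
where $v$ runs over the variables. Then $F(1,\ldots,1)>0$, so a solution exists
for every $q$.

Let $q\le0$. The literal coordinates of a solution are
$x_\lambda=\sqrt{-q_\lambda}$. The clause coordinates are the nonnegative
solutions of
\begin{equation}\label{sat}
ax_j^2=s_jx_{j+1}+\beta_j\qquad(1\le j\le k),
\end{equation}
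where $s_j=\sum_{\lambda\in C_j}x_\lambda\ge0$ and
$\beta_j=-q_j+\sum_vx_vx_{\neg v}\ge0$. There are three cases.
\begin{enumerate}
\item Some $s_j$ is zero. Then (\ref{sat}) determines $x_j,x_{j-1},\ldots$ in
turn, and the solution is unique.
\item All $s_j$ are positive, and some $\beta_j$ is positive. Going around the
cycle shows that every solution of (\ref{sat}) is positive. If there were two,
say $x$ and $x'$, we could assume that $t=\max_jx_j/x_j'>1$. At a maximizing
index,
$$t^2a(x_j')^2=s_jx_{j+1}+\beta_j\le t(s_jx_{j+1}'+\beta_j)=t\,a(x_j')^2,$$
which is impossible. So the solution is unique.
\item All $s_j$ are positive, and all $\beta_j$ are zero. Then zero solves
(\ref{sat}). The linear system $2\xi_j-\xi_{j+1}=\log(s_j/a)$ is strictly
diagonally dominant, and $x_j=e^{\xi_j}$ is a second solution.
\end{enumerate}
In the third case, the set of literals with $x_\lambda>0$ meets every clause
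and contains no complementary pair, so the formula is satisfiable. Conversely,
a satisfying assignment leads to the third case: take $q_\lambda=-1$ for the
true literals, and let all other components of $q$ be zero. Hence uniqueness
holds for all $q\le0$ if and only if the formula is unsatisfiable.
\end{proof}

\noindent{\bf Concluding Remarks.}
Theorem \ref{gus} settles global unique solvability for $Z$-tensors of every
order and dimension, and Theorem \ref{count} measures its failure. The lower
bound in (\ref{bounds}) is the best possible in terms of $\kappa$. The upper
bound is attained for $m=3$, and is within a factor $m$ of the best possible in
terms of $\nu$ for every odd $m$. We have not determined the exact upper bound
for $m\ge4$.

\end{document}
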